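# The Cost of Ties among Prioritized Norms in Formal Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Oren, van der Torre and Villata represented Greedy detachment by weakest-link argumentation for totally ordered norms, and left tied priorities open. We show that ties can have an exponential cost. We construct systems with $O(n)$ norms, $O(n^2)$ paths and no three norms of equal rank, and determine how many arguments are needed to obtain exactly their Greedy extensions under stable semantics. If arguments conclude literals of the system and defeat only by rebuttal, the answer is $2^{\Theta(n/\log n)}$ for numerical argument strengths and $2^{\sqrt n+\Theta(\log n)}$ for arbitrary preferences. If defeats are unrestricted, and all but $k\le n$ arguments are accepted exactly when some fixed set of literals is concluded, it is $n\cdot2^{\Theta(\sqrt{n/(k+1)})}$. The lower bounds also hold for certain systems with two ranks, whose path arguments must be supplemented by $\Theta(n)$ further arguments whatever defeats are chosen.

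## 1 Introduction

Hierarchies of norms commonly contain ties: two officers can hold the same rank, and one officer can issue two orders. Liao et al. [10] studied three detachment procedures, Greedy, Reduction and Optimization, for hierarchies without ties. Their arguments are paths of norms. They treat Greedy by the weakest link principle, Reduction by the last link principle, and Optimization by adding one auxiliary argument and some defeats. They observed that their representation of Greedy fails when ties are allowed, and asked for results covering that case.

A variation on the Order Puzzle illustrates the difficulty.

> Two Captains order that the heat be turned on ($h$) and that the lamps be lit ($l$). A Colonel orders that the window ($o$) and the door ($d$) be open if the heat is on, and that both be shut if the lamps are lit.

Greedy starts with either Captain's order, and then applies the two orders of the Colonel that it triggers. The extensions are $\{h,l,o,d\}$ and $\{h,l,\neg o,\neg d\}$. Rebuttals between paths settle the window and the door independently. So if they yield these two extensions, they also yield $\{h,l,o,\neg d\}$.

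This example can be repaired with richer arguments or additional defeats. Our research question concerns the cost of such repairs.

> *How many arguments are needed to represent Greedy with ties, if arguments and defeats may be designed separately for each system?*

We answer it for a sequence of systems $\mathcal H_n^{\rm pair}$ with fewer than $12n$ norms, each tied with at most one other. A representation must produce exactly the Greedy extensions under stable semantics. In the first two rows below, every argument concludes a literal of the system. In the third, an argument is *opaque* if its acceptance is not equivalent to the presence of a fixed set of literals among the conclusions.

| Kind of framework | Least number of arguments for $\mathcal H_n^{\rm pair}$ |
|---|---|
| Rebuttal decided by numerical strengths | $2^{\Theta(n/\log n)}$ |
| Rebuttal decided by any relation | $2^{\sqrt n+\Theta(\log n)}$ |
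| Any defeats, at most $k\le n$ opaque arguments | $n\cdot 2^{\Theta(\sqrt{n/(k+1)})}$ |

The lower bounds use no complexity assumption. Unlike earlier impossibility results [3, 13], they also use no axioms on how priorities determine defeats. They hold as well for a sequence of systems with two ranks and paths of length at most two. For those systems, the method used for Optimization in [10] needs linearly many auxiliary arguments in place of one.

Section 2 constructs the systems, and Section 3 defines the frameworks. Sections 4, 5 and 6 prove the three rows of the table. Section 7 covers preferred semantics, partially ordered priorities and related work, and Section 8 concludes.

## 2 Hierarchical abstract normative systems with ties

For an atom $p$, write $p^1=p$ and $p^0=\neg p$. The complement of a literal $x$ is $\bar x$. Logarithms are to base 2, and $n\ge2$ throughout.

**Definition 1 (Hierarchical abstract normative system [10]).** A system is a tuple $\mathcal H=\langle L,N,C,r\rangle$. Here $L$ consists of $\top$ and the literals over finitely many atoms, $N\subseteq L\times L$ is the set of norms, $C\subseteq L$ is a consistent context containing $\top$, and $r:N\to\mathbb N$ assigns ranks. A norm $(a,x)$ has *body* $a$ and *head* $x$. Distinct norms of equal rank are *tied*.

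All our systems have $C=\{\top\}$, and $\top$ is never a head. By a *path* we mean a path of norms starting at $\top$.

**Definition 2 (Greedy with ties).** A *run* starts with $X=\emptyset$. A norm $(a,x)$ is *applicable* if $a\in X\cup\{\top\}$ and $x,\bar x\notin X$. While some norm is applicable, the run chooses an applicable norm of highest rank and adds its head to $X$. The family of possible final sets is $\mathit{Greedy}(\mathcal H)$.

This is how ties are treated in [10, Sect. 7]. It agrees with Brewka's convention of breaking ties in all possible ways [2]. Indeed, a run is reproduced by ordering tied norms by their time of use, with unused norms last.

A set of literals is *full* if it contains exactly one of $p,\neg p$ for each atom $p$. A bit string is *even* or *odd* according to its number of ones. We write $y\oplus i$ and $y\oplus I$ for $y$ with bit $i$, or all bits in $I$, flipped.

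**Definition 3 (Embedding parity).** A family $\mathcal X$ of full sets *embeds $n$-bit parity* if there are full sets $X_y$, for $y\in\{0,1\}^n$, such that:

1. for each atom $p$, whether $p\in X_y$ depends on at most one bit of $y$;
2. $X_y\in\mathcal X$ if and only if $y$ is even.

By the first condition, for each set $P$ of literals, $\{y\mid P\subseteq X_y\}$ is empty or a *subcube*, obtained by fixing some bits. The number of fixed bits is its *width*.

### 2.1 Ties of size two

Fix a binary tree with leaves $1,\dots,n$ and height $\lceil\log n\rceil$, in which every inner node $v$ has two children $v0,v1$. Put $J_v=\{0\}$ for the root and $J_v=\{0,1\}$ for the other inner nodes.

**Definition 4 (The system $\mathcal H_n^{\rm pair}$).** The atoms are $p_1,\dots,p_n$ and the members of
$$G=\{g_{v,b}\mid v\text{ inner},\ b\in J_v\}\cup\{f_{v,a,c}\mid v\text{ inner},\ a\oplus c\in J_v\}.$$
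For a leaf $i$, let $g_{i,b}$ denote $p_i^b$. There is one norm $(\top,g_{{\rm root},0})$ of level 0. For each inner node $v$ of depth $d$, and all bits $a,c$ with $a\oplus c\in J_v$, there are

- a *choice norm* $(g_{v,a\oplus c},f_{v,a,c})$ of level $2d+1$;
- two *passing norms* $(f_{v,a,c},g_{v0,a})$ and $(f_{v,a,c},g_{v1,c})$ of level $2d+2$.

Norms of higher level have higher rank. Two choice norms with the same body are tied, and there are no other ties.

The atom $g_{v,b}$ asks for parity $b$ on the leaves below $v$. There are $12n-17$ norms and fewer than $7n$ atoms. Each literal is the body of at most two norms, and paths have length at most $2\lceil\log n\rceil+1$. Hence there are $O(n^2)$ paths.

**Proposition 1 (Ties of size two generate parity).** *Let $X_y=G\cup\{p_1^{y_1},\dots,p_n^{y_n}\}$. Then $\mathit{Greedy}(\mathcal H_n^{\rm pair})=\{X_y\mid y\text{ is even}\}$.*

*Proof.* Let $N_v$ consist of the choice and passing norms of the inner nodes in the subtree at $v$. We prove the following claim by induction from the leaves.

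Suppose a run has just added $g_{v,b}$, and has added no other body or head of a norm in $N_v$. Then it continues with norms of $N_v$ until none of them is applicable. At that point all $p_i$ in the subtree are decided, and the assignments that can arise are exactly those of parity $b$.

For a leaf this is immediate, so let $v$ be inner. The norm just used had highest rank among the applicable norms, and it ranks below all of $N_v$. Adding $g_{v,b}$ or a head of a norm in $N_v$ makes no norm outside $N_v$ newly applicable. So the run stays in $N_v$ for as long as possible.

Its next step adds $f_{v,a,c}$, for either of the two pairs with $a\oplus c=b$. The two corresponding passing norms outrank the remaining choice norm. The higher one is used next, and the induction hypothesis applies to its child of $v$. When that subtree is finished, the other passing norm is used, and the hypothesis applies to the other child. The two subtrees thus receive arbitrary assignments of parities $a$ and $c$. This proves the claim.

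At the root, the claim gives exactly the even assignments. Finally, every atom of $G$ is reachable from $\top$ through $G$, and its negation is never a head. So every run eventually adds all of $G$. ∎

The last step is the source of the difficulty. A run computes intermediate parities and then hides them, because it goes on to detach the alternatives that it first passed over.

### 2.2 Two ranks

Let $D_n$ be the directed graph with vertices $u_{i,b}$ for $0\le i\le n$ and $v_{i,a,b}$ for $1\le i\le n$, where $a,b\in\{0,1\}$. Its arcs are
$$u_{i-1,a}\to v_{i,a,b}\to u_{i,b}\qquad\text{and}\qquad u_{n,1}\to u_{0,0}.$$
Let $U_y$ consist of all $u_{i,b}$ and those $v_{i,a,b}$ with $a\oplus b=y_i$. Every cycle uses the arc $u_{n,1}\to u_{0,0}$. Within $U_y$, the unique walk from $u_{0,0}$ to the last layer reaches $u_{n,y_1\oplus\dots\oplus y_n}$. Therefore
$$U_y\text{ induces an acyclic subgraph}\iff y\text{ is even}.\tag{1}$$

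**Definition 5 (The system $\mathcal H_n^{\rm two}$).** The atoms are the vertices of $D_n$ and one atom $q_e$ for each arc $e$. Each vertex $x$ gives a norm $(\top,x)$ of rank 0. Each arc $e=(x,x')$ gives norms $(x,q_e)$ and $(x',\neg q_e)$ of rank 1.

This system has $14n+3$ atoms, $22n+4$ norms and $22n+4$ paths. Distinct paths end in distinct literals.

**Proposition 2 (Two ranks embed parity).** *$\mathit{Greedy}(\mathcal H_n^{\rm two})$ is a family of full sets that embeds $n$-bit parity.*

*Proof.* A run adds the vertices in an arbitrary order. After each vertex it decides all undecided incident arcs. Thus it adds $q_{(x,x')}$ if $x$ precedes $x'$, and $\neg q_{(x,x')}$ otherwise. So a full set is an extension exactly when it contains all vertices and reversing the arcs $e$ for which it contains $\neg q_e$ makes $D_n$ acyclic.

Let $X_y$ contain all vertices, and let it contain $\neg q_e$ exactly when $e$ starts outside $U_y$. This condition depends on at most one bit. The reversal turns the vertices outside $U_y$ into sinks and preserves the subgraph on $U_y$. Now apply (1). ∎

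## 3 Argumentation theory for a family of extensions

We use Dung's frameworks [4] with conclusions attached to arguments, as in [6].

**Definition 6 (Representation).** A *framework* consists of a finite set of arguments, a defeat relation on it, and a partial map $\mathit{concl}$ from arguments to literals of the system. Arguments without a conclusion are *auxiliary*. A set $E$ of arguments is *stable* if no member defeats a member and every non-member is defeated by a member. The framework *represents* $\mathcal X$ if
$$\{\mathit{concl}(E)\mid E\text{ is stable}\}=\mathcal X.$$

**Definition 7 (Rebuttal and strength).** In a *rebuttal framework*, every argument has a conclusion. There is a partial order of sub-arguments, in which each argument is a sub-argument of itself, and an arbitrary relation $\succeq$ on arguments. An argument $\alpha$ defeats $\beta$ exactly when $\beta$ has a sub-argument $\beta'$ with
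$$\mathit{concl}(\alpha)=\overline{\mathit{concl}(\beta')}\quad\text{and}\quad\alpha\succeq\beta'.$$
The framework is *strength-based* if there is a map $\mathit{str}$ from arguments to $\mathbb N$ such that $\alpha\succeq\beta$ means $\mathit{str}(\alpha)\ge\mathit{str}(\beta)$.

As in ASPIC$^+$ [11], the comparison is made at the attacked sub-argument. Paths with any lifting of priorities, including the disjoint weakest link of [10], form a rebuttal framework. We omit the context argument $\top$, which takes part in no defeat. Last link and ordinary weakest link give strength-based frameworks.

Definition 7 allows much more than paths. Arguments may be trees or entire runs, and they need not be built from the norms at all.

For a full set $X$, let $E_X$ be the set of arguments all of whose sub-arguments have conclusions in $X$.

**Lemma 1 (Stable extensions under rebuttal).** *In a rebuttal framework, a stable set with full conclusion set $X$ must equal $E_X$. Such a stable set exists if and only if, for every $x\in X$:*

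*(a) some member of $E_X$ concludes $x$;*

*(b) whenever $\beta$ concludes $\bar x$ and all its proper sub-arguments lie in $E_X$, some $\alpha\in E_X$ concluding $x$ satisfies $\alpha\succeq\beta$.*

*Proof.* Let $E$ be stable with conclusion set $X$. Since $X$ is consistent, $E$ defeats no member of $E_X$, so $E_X\subseteq E$. A defeater of a sub-argument defeats the whole argument. Hence $E$ is closed under sub-arguments, and $E\subseteq E_X$.

The set $E_X$ is always conflict-free, and (a) says that its conclusion set is $X$. Every argument outside $E_X$ has a minimal sub-argument outside $E_X$. These minimal arguments are exactly the arguments $\beta$ considered in (b), and $E_X$ can defeat them only on their conclusions. So (b) says that $E_X$ defeats every non-member. ∎

**Definition 8 (Transparent and opaque arguments).** An argument $\alpha$ of a framework is *transparent* if there is a set $P_\alpha$ of literals such that, for every stable $E$,
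$$\alpha\in E\iff P_\alpha\subseteq\mathit{concl}(E).$$
Otherwise it is *opaque*.

Consider a framework representing a family of full sets. An argument that is always accepted is transparent, with $P_\alpha=\emptyset$. So is one that is never accepted, with $P_\alpha$ inconsistent. If the framework is a rebuttal framework, all its arguments are transparent by Lemma 1. The extensions constructed in the three representation proofs of [10] are also defined by conditions of this form.

## 4 Representation results for argument strengths

The lower bound rests on a property of maxima: at most points, few single changes can make a stronger argument available. The counting in the proof adapts Razborov's encoding argument [15] for Håstad's switching lemma [8].

**Lemma 2 (Few improving directions).** *Let $w,d\ge1$ be integers. Consider finitely many subcubes of $\{0,1\}^n$, each of width at most $w$ and each carrying a value in $\mathbb N$. Let $s(y)$ be the largest value of a subcube containing $y$, or $-1$ if there is none. Then:*

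1. *for every $y$, at most $w$ indices $i$ satisfy $s(y\oplus i)<s(y)$;*
2. *for all but at most $2^{n-d}$ points $y$, fewer than $12wd$ indices $i$ satisfy $s(y\oplus i)>s(y)$.*

*Proof.* Whenever $s(z)\ge0$, fix a subcube $Q(z)\ni z$ of value $s(z)$, and let $V(z)$ be its set of fixed bits. Flipping a bit outside $V(z)$ cannot decrease $s$. This proves the first part.

Call $I$ *rising at $y$* if $s(y\oplus J)>s(y)$ for every nonempty $J\subseteq I$. We count the pairs $(y,I)$ with $I$ rising at $y$ and $|I|=d$.

Suppose $I\ne\emptyset$ is rising at $y$, and put $z=y\oplus I$. Since $s(z)>s(y)$, the subcube $Q(z)$ does not contain $y$. So some $i\in I$ lies in $V(z)$, which leaves at most $w$ possibilities for $i$ once $z$ is known. Moreover, $I\setminus\{i\}$ is rising at $y$, and $y\oplus(I\setminus\{i\})=z\oplus i$. By induction on $d$, each $z$ arises from at most $w^d$ pairs. Hence there are at most $2^nw^d$ pairs.

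Now suppose that $U=\{i\mid s(y\oplus i)>s(y)\}$ has at least $12wd$ elements. Join distinct $i,j\in U$ if $j\in V(y\oplus i)$ or $i\in V(y\oplus j)$. If $J$ is independent in this graph and $i\in J$, then $y\oplus J\in Q(y\oplus i)$. So every independent set is rising at $y$.

The graph has at most $w|U|$ edges, so at least $|U|/2\ge6wd$ vertices have degree below $4w$. Choose $d$ of these in turn, avoiding earlier choices and their neighbours. Each choice excludes at most $4w$ vertices, so each step has at least $2wd$ options. This gives at least $(2wd)^d/d!\ge(2w)^d$ rising sets. The number of such $y$ is therefore at most $2^nw^d/(2w)^d=2^{n-d}$. ∎

Our upper bounds for $\mathcal H_n^{\rm pair}$ use *basic arguments* $[x]$, for $x\in G$ and for $x=p_i^b$. The argument $[x]$ concludes $x$ and has no proper sub-argument. Let $\sigma$ be an assignment to some of the $p_i$, viewed as a set of literals. Then $[\sigma\Rightarrow x]$ denotes a new argument for $x$ whose proper sub-arguments are the $[x']$ with $x'\in\sigma$.

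**Theorem 1 (The cost of argument strengths).** *Let $\mathcal X$ be a family of full sets over $m$ atoms that embeds $n$-bit parity. If a strength-based framework with $M$ arguments represents $\mathcal X$, then*
$$\log M\ \ge\ \frac{n-1}{13\lceil\log(16m)\rceil}-\log(8n+8).$$
*In particular, $M=2^{\Omega(n/\log n)}$ for the Greedy extensions of $\mathcal H_n^{\rm pair}$ and of $\mathcal H_n^{\rm two}$. For $\mathcal H_n^{\rm pair}$, there is a strength-based representation with $2^{O(n/\log n)}$ arguments.*

*Proof. Lower bound.* Let $Q_\alpha$ be the set of $y$ such that $X_y$ contains the conclusions of all proper sub-arguments of $\alpha$. It is empty or a subcube. For a literal $x$, let $s_x(y)$ be the largest strength of an argument $\alpha$ for $x$ with $y\in Q_\alpha$, or $-1$ if there is none. By Lemma 1, $X_y$ is the conclusion set of a stable set exactly when
$$s_x(y)\ge\max\{0,s_{\bar x}(y)\}\quad\text{for all }x\in X_y.\tag{2}$$

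Put $w=\lceil\log(4(n+1)M)\rceil$ and $d=\lceil\log(16m)\rceil$. Define $s'_x$ like $s_x$, using only the subcubes of width at most $w$. Discard two kinds of points:

- those that lie in, or have a neighbour in, some $Q_\alpha$ of width greater than $w$;
- those at which some $s'_x$ increases in at least $12wd$ directions.

There are at most $(n+1)M2^{n-w-1}\le2^{n-3}$ points of the first kind. By Lemma 2, there are at most $2m\cdot2^{n-d}\le2^{n-3}$ of the second. So some odd $y$ remains. At $y$ and its neighbours, each $s_x$ agrees with $s'_x$.

Since $y$ is odd, the inequality in (2) fails for some $x\in X_y$. For all but at most one index $i$, we have $x\in X_{y\oplus i}$. For such $i$, the inequality for $x$ holds at the even point $y\oplus i$. Hence
$$s_x(y\oplus i)>s_x(y)\quad\text{or}\quad s_{\bar x}(y\oplus i)<s_{\bar x}(y).$$
The first alternative holds for fewer than $12wd$ indices, and the second for at most $w$. Thus $n-1\le13wd$. Since $w\le\log M+\log(8n+8)$, the bound follows.

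*Upper bound.* Let $n\ge4$ and $t=\lfloor\frac12\log n\rfloor$. Choose a set $Z$ of $2^t\le\sqrt n$ indices and a bijection $c:Z\to\{0,1\}^t$. Divide the other indices into blocks $B_1,\dots,B_t$ of size at most $\lceil n/t\rceil$. Give the basic arguments strength 0. For every $j\in Z$, add:

- $[\sigma\Rightarrow p_j]$ and $[\sigma\Rightarrow\neg p_j]$ with strength 2, for every $h$ and every assignment $\sigma$ to $B_h$ whose parity differs from $c(j)_h$;
- $[\sigma\Rightarrow p_j^b]$ with strength 1, for every assignment $\sigma$ to $Z\setminus\{j\}$, where $b$ is the sum modulo 2 of the bits of $\sigma$ and of $c(j)$.

This gives $2^{O(n/\log n)}$ arguments.

Since $\succeq$ is total, every stable set has consistent conclusions. Each basic argument $[x]$ is accepted or is defeated by an accepted argument for $\bar x$, and nothing concludes the negation of an atom in $G$. So every stable conclusion set is some $X_y$.

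It remains to evaluate (2). It holds for the atoms of $G$ and for the indices outside $Z$. If $c(j)$ differs from the vector of block parities of $y$, both literals of $p_j$ have value 2. For the unique remaining $j\in Z$, the literal that makes the whole assignment even has value 1, and its complement has value 0. Hence (2) holds exactly when $y$ is even. ∎

## 5 Representation results for arbitrary preferences

A general preference relation lets an argument withstand some rebuttals and not others, without placing them on a common scale. This saves many arguments, but superpolynomially many are still needed.

Our circuits have AND and OR gates of unbounded fan-in. Their inputs are bits and negated bits. We use the following result.

**Fact 1 (Paturi, Pudlák and Zane [14]).** *Every depth-three circuit computing $n$-bit parity, or its negation, has $\Omega(n^{1/4}2^{\sqrt n})$ gates.*

**Theorem 2 (The cost of rebuttal).** *If a family of full sets embeds $n$-bit parity, every rebuttal framework representing it has $\Omega(n^{1/4}2^{\sqrt n})$ arguments. For $\mathit{Greedy}(\mathcal H_n^{\rm pair})$, $O(n^{3/2}2^{\sqrt n})$ arguments suffice, even if $\alpha\succeq\beta$ must mean $\alpha\not\prec\beta$ for a strict partial order $\prec$.*

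*Proof. Lower bound.* Let there be $M$ arguments and $m$ atoms. Some stable set has full conclusions, so $m\le M$. Each condition $x\notin X_y$ is a constant, a bit or a negated bit. Each condition $\alpha\in E_{X_y}$ is computed by one AND gate.

Condition (a) of Lemma 1 takes one OR gate for each literal $x$. The gate says that $x\notin X_y$ or that some argument for $x$ lies in $E_{X_y}$.

Condition (b) takes one OR gate for each argument $\beta$. If $\beta$ concludes $\bar x$, the gate says that $x\notin X_y$, or some proper sub-argument of $\beta$ has its conclusion outside $X_y$, or some argument $\alpha\succeq\beta$ for $x$ lies in $E_{X_y}$.

The conjunction of these OR gates accepts exactly the even strings. It is a depth-three circuit with at most $4M+1$ gates, so Fact 1 applies.

*Upper bound.* Divide the indices into $t=\lceil\sqrt n\rceil$ blocks $B_1,\dots,B_t$ of size at most $t$. Take the basic arguments. For every index $j$, add:

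- $\gamma_{j,h,\sigma}=[\sigma\Rightarrow p_j]$, for every $h$ and every assignment $\sigma$ to $B_h\setminus\{j\}$;
- an argument $\beta_{j,c}$ for $\neg p_j$ with no proper sub-argument, for every even $c\in\{0,1\}^t$.

This gives $O(nt2^t)$ arguments. Put $\alpha\prec\beta_{j,c}$ for every argument $\alpha$ concluding $p_j$, except those $\gamma_{j,h,\sigma}$ for which the parity of $\sigma$ differs from $c_h$. There are no other comparisons. No argument occurs on both sides of $\prec$, so $\prec$ is a strict partial order and $\succeq$ is total.

As in Theorem 1, every stable conclusion set is some $X_y$. For each $X_y$, the basic arguments ensure condition (a) of Lemma 1. They also ensure condition (b), except for the arguments $\beta_{j,c}$ with $y_j=1$.

For such an argument, (b) fails exactly when $c$ is the vector of parities of $y$ on the sets $B_h\setminus\{j\}$. Since $y_j=1$, that vector is even exactly when $y$ is odd. Every odd $y$ has some $y_j=1$. So (b) fails exactly for the odd $y$. ∎

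## 6 Representation results for additional defeats and auxiliary arguments

We now allow every framework of Definition 6. In particular, arguments may use new atoms or undercut one another, since conclusions outside the original language can simply be erased. The relevant resource is then the number of opaque arguments.

We need the depth-three case of a correlation bound.

**Fact 2 (Impagliazzo, Matthews and Paturi [9, Theorem 1.3]).** *There is a constant $K\ge1$ with the following property. If $c\ge2$ and a depth-three circuit on $n$ bits has at most $cn$ gates, then the numbers of even and odd strings it accepts differ by at most $K\cdot2^{\,n-n/(K\log^2c)}$.*

**Theorem 3 (Arguments versus opaque arguments).** *Let $0\le k\le n$. If a family of full sets embeds $n$-bit parity, every framework representing it with at most $k$ opaque arguments has*
$$n\cdot2^{\Omega(\sqrt{n/(k+1)})}$$
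*arguments. For $\mathit{Greedy}(\mathcal H_n^{\rm pair})$, there is such a framework with $n\cdot2^{O(\sqrt{n/(k+1)})}$ arguments. The implied constants are absolute.*

*Proof. Lower bound.* Let there be $M$ arguments and $m\le M$ atoms. Each bit of $y$ influences some atom, and both literals of that atom occur in members of the family. Different bits influence different atoms, so $M\ge2n$. This settles the case $k>n/4$. For large $n$, the bound also holds if $M>2^{n/4}$. We therefore assume $k\le n/4$, $M\le2^{n/4}$ and $n\ge8$.

For every even $y$, choose a stable set $S_y$ with conclusions $X_y$. There is a set $Y$ of at least $2^{n-1-k}$ even strings for which $S_y$ has the same set $O$ of opaque members.

For a transparent $\alpha$, we may assume that $P_\alpha$ contains the conclusion of $\alpha$, if it has one. Let $T_\alpha(y)$ be the condition $P_\alpha\subseteq X_y$. For an opaque $\alpha$, let $T_\alpha$ be constantly true if $\alpha\in O$ and constantly false otherwise. Put $E(y)=\{\alpha\mid T_\alpha(y)\}$. Then $E(y)=S_y$ for all $y\in Y$.

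Consider the conjunction of the following tests.

1. For each $\alpha$, either $T_\alpha(y)$ holds or $T_\beta(y)$ holds for some defeater $\beta$ of $\alpha$.
2. For each transparent $\alpha$ that defeats, or is defeated by, a member of $O$, $T_\alpha(y)$ fails.
3. For each literal $x$, either $x\notin X_y$ or $T_\alpha(y)$ holds for some $\alpha$ concluding $x$.
4. Each literal in $\mathit{concl}(O)$ lies in $X_y$.

Each $T_\alpha$ is one AND gate, and each individual test is one OR gate. So this is a depth-three circuit with at most $7M$ gates. It accepts all of $Y$.

Suppose it accepts an odd $y$. Then $E(y)$ has conclusion set $X_y$ and defeats every non-member. Since $X_y$ is not in the family, $E(y)$ must contain a conflict. The set $O$ is conflict-free, so by test 2 this conflict is between transparent arguments $\alpha,\beta$, possibly equal.

The subcube defined by $T_\alpha\wedge T_\beta$ contains no even $z$, for otherwise $S_z$ would contain both arguments. It therefore consists of the single point $y$. Hence the circuit accepts at most $M^2\le2^{n/2}$ odd strings.

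Its excess of even over odd strings is thus at least $2^{n-1-k}-2^{n/2}\ge2^{n-2-k}$. Fact 2 gives
$$k+2+\log K\ \ge\ \frac{n}{K\log^2(7M/n)}.$$
Since $M/n\ge2$, we have $\log(7M/n)\le4\log(M/n)$, and the bound follows.

*Upper bound.* Divide the indices into $q=\lfloor k/2\rfloor+1$ segments of size at most $\ell=\lceil n/q\rceil$. Divide each segment into $t=\lceil\sqrt\ell\rceil$ possibly empty blocks of size at most $t$. Take the basic arguments, with $[p_i]$ and $[\neg p_i]$ defeating each other. Add the following auxiliary arguments.

- For $1\le h<q$, add mutually defeating arguments $o_{h,0},o_{h,1}$. They guess the parity $z_h$ of the first $h$ segments. We fix $z_0=z_q=0$.
- For each block and each assignment $\sigma$ to it, add $\delta_\sigma$, defeated by $[\bar x]$ for every $x\in\sigma$.
- For each segment $h$, each possible value $(a,b)$ of $(z_{h-1},z_h)$, and each $c\in\{0,1\}^t$ of parity different from $a\oplus b$, add a self-defeating argument $\kappa_{h,a,b,c}$. It is also defeated by $o_{h-1,1-a}$ and $o_{h,1-b}$, where these exist. It is further defeated by each $\delta_\sigma$ such that, for some $i$, $\sigma$ assigns to the $i$th block of segment $h$ a parity different from $c_i$.

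A stable set contains one member of each mutually defeating pair, and so determines $y$ and $z$. It contains $\delta_\sigma$ exactly when $\sigma\subseteq X_y$, and it contains no $\kappa$. Such a selection defeats every $\kappa$ exactly when each segment $h$ has parity $z_{h-1}\oplus z_h$. A suitable $z$ exists exactly when $y$ is even.

Only the $2(q-1)\le k$ arguments $o_{h,b}$ can be opaque. The number of arguments is $O(n+qt2^t)$, where $qt\le2n$ and $t=O(\sqrt{n/(k+1)})$. ∎

In particular, a representation of polynomial size needs $\Omega(n/\log^2n)$ opaque arguments. If the path arguments are kept, we obtain the following.

**Corollary 1 (Repairing the path arguments).** *Take the path arguments of $\mathcal H_n^{\rm two}$, add $j$ arguments with or without conclusions, and choose any defeat relation. The least $j$ for which the result can represent $\mathit{Greedy}(\mathcal H_n^{\rm two})$ is $\Theta(n)$.*

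*Proof.* An argument that is the only one concluding $x$ is transparent, with $P_\alpha=\{x\}$. Distinct paths have distinct conclusions, so at most $2j$ arguments are opaque. If $j\le n/2$ and $n\ge8$, there are at most $23n$ arguments. Theorem 3 then gives $n/(2j+1)=O(1)$.

Conversely, let the paths for $q_e$ and $\neg q_e$ defeat each other, so that a stable set selects an orientation of $D_n$. Acyclicity can be tested layer by layer. It suffices to remember the reachability relation on $u_{0,0},u_{i,0},u_{i,1}$ and whether a cycle has occurred. So a circuit with $O(n)$ NOR gates performs the test.

Add one auxiliary argument for each gate, defeated by its inputs. It is accepted exactly when the gate is true. Finally, add a self-defeating argument that is also defeated by the output gate. The stable sets now correspond to the acyclic orientations. ∎

## 7 Discussions and related work

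The lower bounds of Theorems 1 and 2 also hold for preferred semantics, provided $\succeq$ is total. This proviso holds for strengths, and whenever a rebuttal succeeds unless the attacker is strictly weaker.

**Proposition 3 (Preferred semantics).** *In a rebuttal framework with $\succeq$ total, every preferred extension with a full conclusion set is stable.*

*Proof.* Let $E$ be preferred with full conclusion set $X$, and let $\beta\notin E_X$. Some sub-argument $\beta'$ of $\beta$ contradicts the conclusion of some $\alpha\in E$. Either $\alpha$ defeats $\beta'$, or $\beta'$ defeats $\alpha$, in which case $E$ defeats $\beta'$ by admissibility. So $E$ defeats $\beta$. It follows that $E\subseteq E_X$ and that $E_X$ is stable. By maximality, $E=E_X$. ∎

If priorities are only partially ordered, our lower bounds apply to all three procedures of [10]. Here the extensions of a procedure are collected over all linear orders extending the priorities.

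**Proposition 4 (Partially ordered priorities).** *There is a partially ordered system of $12n+4$ norms, all with body $\top$, on which Greedy, Reduction and Optimization give the same family of full sets. This family embeds $n$-bit parity.*

*Proof.* Take norms $(\top,x)$ and $(\top,\neg x)$ for every vertex $x$ of $D_n$, and name them by their heads. Put $\neg x>x'$ for every arc $(x,x')$. Since all bodies are $\top$, each procedure selects the higher of $x$ and $\neg x$ in a given linear order.

A cycle $x_1\to x_2\to\dots\to x_1$ of selected vertices would give $x_1>\neg x_1>x_2>\dots>x_1$, which is impossible. Conversely, suppose $U$ induces an acyclic subgraph. From the top, list first the norms $\neg x$ with $x\notin U$, then the pairs $x,\neg x$ with $x\in U$ in topological order, and then the remaining norms. This order extends the priorities and selects exactly the vertices in $U$. Now apply (1) to $X_y=U_y\cup\{\neg x\mid x\notin U_y\}$. ∎

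Turning to related work, Young, Modgil and Rodrigues [17] study prioritized default logic in ASPIC$^+$ over first-order logic, for total and partial priorities. Pardo and Straßer [12] address problems in the translations of Liao et al. and extend their scope to modular orders, that is, to ties. Those works concern the construction of representations. To our knowledge, no lower bound on the number of arguments needed for Greedy has been published.

The closest negative results are due to Chen et al. [3] and Pardo et al. [13]. They compare weakest link with prioritized default logic on modular orders, and obtain an impossibility result under Dung's axioms for attack relations [5]. Corollary 1 excludes every defeat relation on the paths, whether or not it satisfies any axioms, and even after $o(n)$ arguments have been added. Theorems 1–3 also allow the arguments themselves to be redesigned.

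Baumann et al. [1] show that arguments which are never accepted increase the expressive power of frameworks. Such arguments are transparent, so Theorem 3 limits what they can achieve here.

Parity and small-depth circuits have been used before to study the succinctness of nonmonotonic formalisms. Shen and Zhao [16] use them against canonical logic programs without new variables. Emdin et al. [7] prove a trade-off between clauses and auxiliary variables in CNF encodings of parity, which is analogous to Theorem 3. Dividing the bits into blocks and guessing intermediate parities, as our upper bounds do, is standard in this literature. The lower bounds of Theorems 2 and 3 are reductions to Facts 1 and 2. That of Theorem 1 exceeds the depth-three complexity of parity and depends on strengths being linearly ordered.

## 8 Conclusions

Ties between pairs of norms, or just two ranks, suffice to make every stable representation of Greedy by rebuttal over the original literals superpolynomially larger than the set of paths. For $\mathcal H_n^{\rm pair}$, we determined the cost up to a constant factor in the exponent in three classes of frameworks. Small representations of these systems exist, but they need many arguments whose acceptance is not equivalent to a conjunction of detached obligations.

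Our bounds concern the exact family of extensions, and they say nothing about representations that preserve only its union or intersection. The matching upper bounds are for the particular systems constructed here, so other systems may be harder.

One question remains even for $\mathcal H_n^{\rm pair}$. The upper bound of Theorem 1 uses arguments that are stronger than their sub-arguments, which the weakest link principle forbids. Under that prohibition $O(2^n)$ arguments suffice, by deriving the literal of $p_n$ from each assignment to the other $p_i$. We do not know whether $2^{\Omega(n)}$ are then necessary.

## References

1. R. Baumann, W. Dvořák, T. Linsbichler, C. Spanring, H. Strass, S. Woltran. On rejected arguments and implicit conflicts: the hidden power of argumentation semantics. *Artificial Intelligence* 241, 2016.
2. G. Brewka. Reasoning about priorities in default logic. *AAAI*, 1994.
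3. C. Chen, P. Pardo, L. van der Torre, L. Yu. Weakest link in formal argumentation: lookahead and principle-based analysis. *CLAR*, 2023.
4. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.
5. P. M. Dung. An axiomatic analysis of structured argumentation with priorities. *Artificial Intelligence* 231, 2016.
6. W. Dvořák, S. Woltran. Complexity of abstract argumentation under a claim-centric view. *Artificial Intelligence* 285, 2020.
7. G. Emdin, A. S. Kulikov, I. Mihajlin, N. Slezkin. CNF encodings of parity. arXiv:2203.01082, 2022.
8. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
9. R. Impagliazzo, W. Matthews, R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012. Theorem numbering follows arXiv:1107.3127.
10. B. Liao, N. Oren, L. van der Torre, S. Villata. Prioritized norms in formal argumentation. arXiv:1709.08034, 2017.
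11. S. Modgil, H. Prakken. A general account of argumentation with preferences. *Artificial Intelligence* 195, 2013.
12. P. Pardo, C. Straßer. Modular orders on defaults in formal argumentation. *Journal of Logic and Computation*, online 2022.
13. P. Pardo, L. Yu, C. Chen, L. van der Torre. Weakest link, prioritized default logic and principles in argumentation. *Journal of Logic and Computation* 35(4), 2025.
14. R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.
15. A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.
16. Y. Shen, X. Zhao. Canonical logic programs are succinctly incomparable with propositional formulas. *KR*, 2014. arXiv:1412.0320.
17. A. P. Young, S. Modgil, O. Rodrigues. Prioritised default logic as argumentation with partial order default priorities. arXiv:1609.05224, 2016.
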